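\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mX}{\mathcal{X}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}

\title{Optimal anticodes of alternating matrices for all parameters}
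\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all the largest sets of $n\times n$ alternating matrices over $\F_q$ whose pairwise differences have rank at most $2t$. The result holds for every prime power $q$, every $t\ge1$ and every $n\ge 2t+2$, and no linearity is assumed. The answer changes at $2n=5t+3$, and from there on the optimal sets are nonlinear whenever $t\geq 2$. The main tool is a rearrangement theorem for arbitrary collections of sets of alternating matrices. As an application, we find the exact strength of the Code-Anticode bound for alternating rank-metric codes.
\end{abstract}
\maketitle

\section{Introduction}

A classical way to bound the size of a code is to exhibit a large anticode, that is, a large set of small diameter \cite{D73}. Finding the largest anticodes of a metric space is known as its diametric problem. For the Hamming metric it was solved by Kleitman \cite{K} in the binary case and by Ahlswede and Khachatrian \cite{AK98} in general.

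For alternating matrices with the rank metric, the study of codes goes back to Delsarte and Goethals \cite{DG}, and the largest size of an additive code was recently found by Santonastaso \cite{S}. Abiad, Alfarano and Ravagnani \cite{AAR} compared the Delsarte--Goethals bound with several others, including the Code-Anticode bound given by one family of linear anticodes. This raises the question of what the best anticodes are.

Consider sets of diameter at most $2t$, where $n\ge2t+2$. Among affine subspaces, the largest dimension is $\max\{t(2t+1),\,t(2n-t-1)/2\}$; see de Seguins Pazzis \cite{dSP}. For arbitrary sets, linear programming gives the upper bound $q^{t(n-1)}$ for even $n$ and $q^{tn}$ for odd $n$; see Schmidt and Wei\ss{} \cite{SW}. These values are in general far apart. In the closely related dual polar graphs, Ihringer and Metsch \cite{IM} solved the diametric problem for diameters up to a constant times the square root of the rank.

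In this paper we solve the problem for alternating matrices over every finite field, for all $t\ge1$ and $n\ge2t+2$. The largest size is $q^{t(2t+1)}$ if $2n<5t+3$. If $2n\ge5t+3$, it is
\[
\begin{cases}
|\{A\in\Alt_n(\F_q):\rk A\le t\}| & \text{for even } t,\\
q^{n-1}\,|\{A\in\Alt_{n-1}(\F_q):\rk A\le t-1\}| & \text{for odd } t.
\end{cases}
\]
We also classify the sets of this size (Theorem~\ref{thm:main}). The proof goes through a more general statement (Theorem~\ref{thm:rearr}): any sets of alternating matrices can be replaced simultaneously by sets described by shifted families of subsets, so that no size decreases and no maximum distance increases.

Several of the ideas have precedents. Our compression is a geometric relative of the degenerations in the exterior algebra used by Scott and Wilmer \cite{ScW} and by Woodroofe \cite{W}, and a size-preserving shift for families of subspaces of a vector space appears in \cite{Sh}. The encoding of sets by lattice paths is due to Frankl \cite{F}. Our exchange argument is modelled on those of Ahlswede and Khachatrian \cite{AK97,AK99}.

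Section~\ref{sec:prelim} introduces the candidate anticodes and the geometry that we use. In Section~\ref{sec:rearr} we prove the rearrangement theorem, and in Section~\ref{sec:opt} the diametric theorem. Section~\ref{sec:codes} gives the consequences for codes, and Section~\ref{sec:concl} records what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $q$ is a prime power, $E=\F_q^n$ has basis $e_0,\dots,e_{n-1}$, and $[k]=\{1,\dots,k\}$. Two subspaces are called disjoint if they meet in $0$. We will use the fact that two subspaces of the same dimension have a common complement.

\subsection{Alternating Anticodes}

We identify $\Alt_n(\F_q)$ with the space $\Alt(E)$ of alternating forms on $E$, with distance $\rk(A-B)$. We write $Ax=A(x,\cdot)$, so that $\im A\subseteq E^*$ is the annihilator of $\ker A$.

Given a hyperplane $E'$ of $E$ and a vector $e\notin E'$, we write $A=(A',y)$, where $A'=A|_{E'}$ and $y=A(e,\cdot)|_{E'}$. Then
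\begin{equation}\label{eq:border}
\rk A=\begin{cases}\rk A' & \text{if } y \text{ vanishes on } \ker A',\\ \rk A'+2 & \text{otherwise.}\end{cases}
\end{equation}
The number of nonsingular alternating matrices of order $2j$ is $\kappa_jq^{\binom{2j}{2}}$, where
\[
\kappa_j=\prod_{i=1}^{j}(1-q^{1-2i}).
\]

\begin{definition}
A set $\mA\subseteq\Alt_n(\F_q)$ is a \textbf{$2t$-anticode} if $\rk(A-B)\le2t$ for all $A,B\in\mA$. The largest size of a $2t$-anticode is denoted by $M_q(n,2t)$, and the anticodes of this size are \textbf{optimal}.
\end{definition}

The problem is trivial for $t=0$, and for $n\le2t+1$ the whole space is an anticode. So let $t\ge1$ and $n\ge2t+2$. For subspaces $R,H$ of $E$ define
\begin{align*}
\mS(R)&=\{A: R\subseteq\ker A\}, && \dim R=n-2t-1,\\
\mB(H)&=\{A:\rk(A|_H)\le t-r\}, && r=\codim H\le t,\quad r\equiv t \pmod 2.
\end{align*}
Both are $2t$-anticodes, the first because ranks are even and the second by Eq.~\eqref{eq:border}. We have $|\mS(R)|=q^{t(2t+1)}$. We write $b_q(n,t)$ for the size of $\mB(H)$ when $r\in\{0,1\}$.

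\begin{lemma}\label{lem:size}
The size of $\mB(H)$ is strictly decreasing in $r$. With $\beta=t(2n-t-1)/2$ we have $q^\beta\le b_q(n,t)<2q^\beta$, and equality holds on the left only for $t=1$.
\end{lemma}
\begin{proof}
Choosing the kernel first shows that there are $q^{\binom{c+2j}{2}-\binom c2}P(c,j)$ alternating matrices of order $c+2j$ and rank $2j$, where
\[
P(c,j)=\prod_{l=1}^{j}\frac{(1-q^{1-c-2l})(1-q^{-c-2l})}{1-q^{-2l}}.
\]
For $c\ge2$ every factor exceeds $1$, and $P(c,j)\le\prod_{l\ge1}(1-4^{-l})^{-1}\le3/2$. With $u=n-t\ge3$ and $s=(t-r)/2$ we get
\[
|\mB(H)|=\sum_{i=0}^{s}q^{\binom n2-\binom{u+2i}{2}}P(u+2i,s-i).
\]
This is strictly increasing in $s$, equals $q^\beta$ for $s=0$, and is at most $\frac32q^\beta\sum_{i\ge0}2^{-7i}<2q^\beta$.
\end{proof}

\subsection{Finite Geometry Tools}

We refer to \cite[Sections 9.4 and 9.5]{BCN} for background. Equip $V=E\oplus E^*$ with the quadratic form $(x,\xi)\mapsto\xi(x)$, and write $v\cdot v'$ for the associated bilinear form. A \textbf{generator} is a totally singular subspace of dimension $n$. The distance between generators is $\partial(\rho,\tau)=n-\dim(\rho\cap\tau)$. It is the path distance of a bipartite graph, and we let $\mX$ be the class of generators at even distance from $E$. For nonempty $F,G\subseteq\mX$, let $D(F,G)$ be the largest distance between a member of $F$ and a member of $G$.

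A \textbf{chart} is a generator $\omega$ disjoint from $E$. The bilinear form identifies $\omega$ with $E^*$. The generators disjoint from $\omega$ are then the graphs $\rho_A=\{(x,Ax):x\in E\}$ with $A\in\Alt(E)$, and
\[
\partial(\rho_A,\rho_B)=\rk(A-B),\qquad \rho_A\cap E=\ker A.
\]
For $F\subseteq\mX$, we denote by $F^\omega$ the set of members of $F$ disjoint from $\omega$, and view it as a subset of $\Alt(E)$. An arbitrary generator has the form $\gamma=\{(x,\xi):x\in H,\ \xi|_H=Cx\}$ with $H\subseteq E$ and $C\in\Alt(H)$. Here $\dim(\gamma\cap\omega)=\codim H$ and
\begin{equation}\label{eq:centre}
\partial(\rho_A,\gamma)=\codim H+\rk(A|_H-C).
\end{equation}

Let $R$ be a subspace of a generator $\rho$, and let $U$ be totally singular. Then $\overline U=((U\cap R^\perp)+R)/R$ is totally singular in $R^\perp/R$, it is a generator there if $U$ is a generator, and
\begin{equation}\label{eq:quot}
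\dim(\rho\cap U)=\dim(R\cap U)+\dim\bigl((\rho/R)\cap\overline U\bigr).
\end{equation}

\begin{definition}
A \textbf{line} is the set of the $q+1$ members of $\mX$ through a totally singular subspace of dimension $n-2$. A subset of $\mX$ is \textbf{closed} if it contains every line that it meets at least twice. The smallest closed set containing $F$ is its \textbf{closure}.
\end{definition}

\begin{lemma}\label{lem:closed}
For every totally singular $U$ and every $j$, the set $\{\rho\in\mX:\dim(\rho\cap U)\ge j\}$ is closed. In particular, taking closures does not change $D(F,G)$.
\end{lemma}
\begin{proof}
The line defined by $R$ is a regulus in the $4$-dimensional space $R^\perp/R$. The subspace $\overline U$ is zero, a singular point, a member of this regulus, or a member of the opposite one. By Eq.~\eqref{eq:quot}, $\dim(\rho\cap U)$ is therefore constant on the line, except for at most one member where it is larger. This proves the first claim. It shows that balls are closed, and the second claim follows by closing $F$ and $G$ in turn.
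\end{proof}

For a generator $\alpha\notin\mX$, let $\Pi(\alpha)$ be the set of generators at distance $1$ from $\alpha$. The map $\rho\mapsto\rho\cap\alpha$ identifies $\Pi(\alpha)$ with the projective space of hyperplanes of $\alpha$, and the lines of this space are lines of $\mX$. Hence a closed set meets $\Pi(\alpha)$ in a projective subspace.

\begin{lemma}\label{lem:hyp}
Let $\omega$ be a chart. The members of $\Pi(\alpha)$ that are not disjoint from $\omega$ form a hyperplane of $\Pi(\alpha)$ or all of $\Pi(\alpha)$.
\end{lemma}
\begin{proof}
The dimension of $\alpha\cap\omega$ is odd, and that of $\rho\cap\omega$ is even for $\rho\in\Pi(\alpha)$. If the former is at least $3$, every $\rho$ meets $\omega$. If $\alpha\cap\omega=\langle y\rangle$, then $\rho$ meets $\omega$ if and only if $y\in\rho$.
\end{proof}

\section{A rearrangement theorem}\label{sec:rearr}

In this section we reduce questions about sizes and maximum distances in $\Alt_n(\F_q)$ to questions about weighted families of sets.

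\subsection{Compression}

Let $e\in E$, let $f$ be a singular vector with $e\cdot f=1$, and put $V'=\langle e,f\rangle^\perp$. For a generator $\rho$, let $\rho_f$ be the image of $\rho\cap f^\perp$ under the projection $f^\perp=V'\oplus\langle f\rangle\to V'$. It is a generator of $V'$. Define $\rho_e$ in the same way. Since the projection is injective on $\rho\cap f^\perp$ when $f\notin\rho$, we have
\begin{equation}\label{eq:proj}
\dim(\rho\cap\tau)=\dim(\rho_f\cap\tau_f)\qquad\text{if } f\notin\rho \text{ and } f\in\tau,
\end{equation}
and likewise for $e$. Define $\phi:\mX\to\mX$ by
\[
\phi(\rho)=\begin{cases}\rho&\text{if } f\in\rho,\\ \langle e,\rho_f\rangle&\text{if } f\notin\rho.\end{cases}
\]
In the second case both $\rho$ and $\phi(\rho)$ lie in $\Pi(\alpha)$, where $\alpha=\langle f,\rho_f\rangle$. The members of $\Pi(\alpha)$ containing $f$ form a hyperplane, which we regard as lying at infinity. Its complement is the affine space of all $\tau\in\mX$ with $f\notin\tau$ and $\tau_f=\rho_f$. We call it an \textbf{$f$-fibre}, and define $e$-fibres similarly.

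The \textbf{compression} $c(F)$ of a closed set $F$ is the closure of $\phi(F)$.

\begin{lemma}\label{lem:comp}
Let $F,G$ be nonempty closed sets.
\begin{enumerate}
\item We have $D(c(F),c(G))\le D(F,G)$.
\item For every $f$-fibre $\Phi$, the set $c(F)\cap\Phi$ contains a translate of $F\cap\Phi$. In particular, $|c(F)|\ge|F|$.
\item Let $\omega,\omega'$ be charts with $f\in\omega$ and $\omega'_e=\omega_e$. Then $|c(F)^{\omega'}|\ge|F^\omega|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By Lemma~\ref{lem:closed}, it suffices to show that $\phi$ does not increase $\partial(\rho,\tau)$. If both generators contain $f$, this is trivial. If exactly one does, it follows from Eq.~\eqref{eq:proj}. If neither does, then $\rho\cap\tau\cap f^\perp$ embeds in $\rho_f\cap\tau_f$, and $e$ contributes one more dimension.

(2) Suppose that $F$ meets $\Phi\subseteq\Pi(\alpha)$, and let $o\in\Phi$ be the common image of the members of $\Phi$ under $\phi$. Let $L$ be the part at infinity of the projective subspace $F\cap\Pi(\alpha)$. Then $c(F)$ contains $o$ and $L$, hence their span. The affine part of this span is a translate of $F\cap\Phi$.

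(3) Let $T\subseteq c(F)$ be the union of the translates just constructed. By Eq.~\eqref{eq:proj}, $\mX^\omega$ is a union of $f$-fibres, so $|T^\omega|=|F^\omega|$.

We claim that $\langle f,\rho_e\rangle\in c(F)$ whenever $\rho\in T$ and $e\notin\rho$. Indeed, $\rho$ lies on a line through some $o\ni e$ and some $\tau\in F$ with $f\in\tau$. We have $o\cap\tau\subseteq V'\cap\tau=\tau_f$, so this line lies in $\Pi(\langle e,\tau_f\rangle)$. Hence $\rho_e=\tau_f$ and $\langle f,\rho_e\rangle=\tau$.

We now compare $T^\omega$ with $c(F)^{\omega'}$. By Eq.~\eqref{eq:proj} for $e$, a generator containing $e$ is disjoint from $\omega$ if and only if it is disjoint from $\omega'$. It remains to consider an $e$-fibre meeting $T$. Write it as $\Pi\setminus\Pi_\infty$ and put $\Lambda=c(F)\cap\Pi$. Let $K$ and $K'$ be the sets of members of $\Pi$ that meet $\omega$ and $\omega'$, respectively. They are subspaces of codimension at most $1$ by Lemma~\ref{lem:hyp}, and they agree on $\Pi_\infty$.

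By the claim, $\Lambda$ has an affine point containing $f$, and this point lies in $K$. If $\Lambda\cap\Pi_\infty\subseteq K$, then $\Lambda\subseteq K$ and the fibre contributes nothing to $T^\omega$. Otherwise $K$ and $K'$ cut out hyperplanes of $\Lambda$ with the same part at infinity. The fibre then contributes equally to $c(F)^\omega$ and to $c(F)^{\omega'}$.
\end{proof}

\subsection{Shifted Families}

Put $E_k=\langle e_i:i>k\rangle$. The \textbf{leading index} of a nonzero vector of $E$ is the index of its first nonzero coordinate. For a generator $\rho$, let $I(\rho)\subseteq\{0,\dots,n-1\}$ consist of the indices that are not leading indices of vectors of $\rho\cap E$. The \textbf{type} of $\rho$ is $J(\rho)=I(\rho)\setminus\{0\}$. For $\rho\in\mX$ the set $I(\rho)$ has even size, so it is determined by the type.

For $J\subseteq[n-1]$ and $0\le k\le n-1$, put $h_k(J)=|\{i\in J:i>k\}|$. Then $h_k(J(\rho))$ is the codimension of $\rho\cap E_k$ in $E_k$.

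The type $J(A)=J(\rho_A)$ of a matrix depends only on $\ker A$. There are $q^{\sum_{i\in I}i-\binom{|I|}{2}}$ kernels with a given set $I$. Hence the number of matrices of type $J$ is
\begin{equation}\label{eq:weight}
w(J)=\kappa_{\lceil|J|/2\rceil}\prod_{i\in J}q^{i}.
\end{equation}

\begin{definition}
A family $\mF$ of subsets of $[n-1]$ is \textbf{shifted} if it is closed under deleting the element $1$ from a set $J$, and under replacing an element $i\ge2$ of $J$ by $i-1$ when $i-1\notin J$. We write $\Alt(\mF)=\{A:J(A)\in\mF\}$ and $w(\mF)=\sum_{J\in\mF}w(J)=|\Alt(\mF)|$.
\end{definition}

A \textbf{state} consists of nonempty closed sets $F_1,\dots,F_\ell$ and a chart $\omega$. A \textbf{move} is specified by a basis vector $e=e_i$, a vector $f\in\omega\cap E_i^\perp$ with $e\cdot f=1$, and a chart $\omega'$ with $\omega'_e=\omega_e$. It replaces every $F_a$ by $c(F_a)$ and $\omega$ by $\omega'$. The choice $\omega'=\omega$ is always allowed.

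\begin{proposition}\label{prop:moves}
From every state, finitely many moves lead to a state in which, for each $a$, the types of the members of $F_a$ form a shifted family.
\end{proposition}
\begin{proof}
In a move we have $\dim(\phi(\rho)\cap E_k)\ge\dim(\rho\cap E_k)$ for all $k$. To see this, let $f\notin\rho$. Then $\phi(\rho)$ contains $\rho\cap E_k\cap f^\perp$. For $k\ge i$ this is all of $\rho\cap E_k$, and for $k<i$ the vector $e_i$ makes up for the loss.

Hence the closed set $X_J=\{\rho\in\mX:h_k(J(\rho))\le h_k(J)\text{ for all }k\}$ is preserved by $\phi$. Lemma~\ref{lem:comp}(2), applied to $F_a\cap X_J$, shows that no move decreases $|F_a\cap X_J|$. Choose a reachable state that maximizes the sum of these numbers. Further moves change none of them, so by M\"obius inversion they do not change the set of types occurring in $F_a$.

Let $\rho\in F_a$ and $I=I(\rho)$. It suffices to produce, by further moves, a member with set $I'$ in the following two cases.

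\emph{Case 1: $i\in I$, $i\geq 1$, $i-1\notin I$, and $I'=(I\setminus\{i\})\cup\{i-1\}$.} Take $y\in\rho\cap E$ with leading index $i-1$. Choose $f\in\omega\cap E_i^\perp$ with $e_i\cdot f=y\cdot f=1$, and put $e=e_i$. If $x+\lambda f\in\rho$ with $x\in E$, then orthogonality to $y$ gives $\lambda=0$. Therefore $f\notin\rho$ and
\[
\phi(\rho)\cap E=\langle e_i\rangle+(\rho\cap E\cap f^\perp).
\]
Since $\rho\cap E_{i-1}\subseteq E_i\subseteq f^\perp$, intersecting with $f^\perp$ removes exactly the leading index $i-1$. Thus $I(\phi(\rho))=I'$.

\emph{Case 2: $0,1\in I$ and $I'=I\setminus\{0,1\}$.} Let $f_0,\dots,f_{n-1}$ be the basis of $\omega$ dual to $e_0,\dots,e_{n-1}$, and put
\[
\omega'=\langle f_0-e_1,\ f_1+e_0,\ f_2,\dots,f_{n-1}\rangle .
\]
First make a move with $(e,f)=(e_1,f_1)$. Both $\omega$ and $\omega'$ are allowed as the new chart, and we postpone this choice. The new set still has a member $\tau$ with $I(\tau)=I$.

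Since $\tau\cap E\subseteq E_1$, we have $f_1\in(\tau\cap E)^\perp=\tau+E$. Hence, for a suitable $f\in\{f_1,\,f_1+e_0\}$, there is a vector $y\in E$ with leading index $0$ such that $f+y\in\tau$. Choose the chart containing this $f$, and make a second move with the pair $(e_1,f)$. We have $f\notin\tau$ because $y\notin\tau$, and $y\cdot f=0$ because $f+y$ is singular. So $y\in\tau_f$, and
\[
\phi(\tau)\cap E\supseteq(\tau\cap E)+\langle y,e_1\rangle.
\]
Equality holds because $\partial(\tau,\phi(\tau))\le2$. Thus $I(\phi(\tau))=I'$.
\end{proof}

Call two sets $J,L\subseteq[n-1]$ \textbf{$t$-compatible} if $k+h_k(J)+h_k(L)\le2t$ for some $k\in\{0,\dots,n-1\}$.

\begin{lemma}\label{lem:compat}
Let $F,G\subseteq\mX$ be nonempty sets whose families of types $\mF,\mG$ are shifted, and let $t\geq0$. Then $D(F,G)\le2t$ if and only if every $J\in\mF$ is $t$-compatible with every $L\in\mG$.
\end{lemma}
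\begin{proof}
If $\rho,\tau$ have types $J,L$, a dimension count in $E_k$ gives $\partial(\rho,\tau)\le k+1+h_k(J)+h_k(L)$. Since distances in $\mX$ are even, compatibility is sufficient.

Let $\rho,\tau$ be generators at distance $1$. By Eq.~\eqref{eq:quot} with $R=\rho\cap\tau$ and $U=E$, one of $\rho\cap E$ and $\tau\cap E$ is a hyperplane of the other. It follows that $|J(\rho)\triangle J(\tau)|\le\partial(\rho,\tau)$ for all generators.

Now suppose that $J\in\mF$ and $L\in\mG$ are not $t$-compatible. Taking $k=n-1$ gives $n-1\ge2t+1$. List the elements of $J$ and $L$ together, with repetitions, as $z_1\ge z_2\ge\cdots$. Taking $k=2t+1-j$ gives $z_j\ge2t+2-j$ for $1\le j\le2t+1$. Delete all later entries and lower each $z_j$ to $2t+2-j$. This yields disjoint sets in $\mF$ and $\mG$ with union $[2t+1]$, so $D(F,G)>2t$.
\end{proof}

For sets of matrices, $D$ again denotes the largest rank distance between their members.

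\begin{theorem}\label{thm:rearr}
For all nonempty sets $\mA_1,\dots,\mA_\ell\subseteq\Alt_n(\F_q)$ there are shifted families $\mF_1,\dots,\mF_\ell$ such that, for all $a$ and $b$,
\[
|\Alt(\mF_a)|\ge|\mA_a|\qquad\text{and}\qquad D(\Alt(\mF_a),\Alt(\mF_b))\le D(\mA_a,\mA_b).
\]
\end{theorem}
\begin{proof}
Embed the sets in $\mX$ using the chart $E^*$, take closures, and apply Proposition~\ref{prop:moves}. Let $\mF_a$ be the family of types of the final set $F_a$, and let $\omega$ be the final chart. Lemma~\ref{lem:comp}(3) gives $|\mA_a|\le|F_a^\omega|\le w(\mF_a)$. Lemmas~\ref{lem:closed} and~\ref{lem:comp}(1) give $D(F_a,F_b)\le D(\mA_a,\mA_b)$, and by Lemma~\ref{lem:compat} the left side depends only on $\mF_a$ and $\mF_b$.
\end{proof}

\section{Optimal anticodes}\label{sec:opt}

We first solve the weighted set problem, and then show that compression can be reversed on optimal anticodes. In Subsections~\ref{ss:sets} and~\ref{ss:undo} we assume that $t\ge2$ and $n\ge2t+2$.

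\subsection{The Weighted Set Problem}\label{ss:sets}

Call a family \textbf{admissible} if any two of its members, equal or not, are $t$-compatible. To a set $J$ we attach the path
\[
g_J(k)=k+2h_k(J)-2t,\qquad 0\le k\le n-1.
\]
The step from $k-1$ to $k$ is $-1$ if $k\in J$ and $+1$ otherwise. Moreover, $g_J(k)\equiv k\pmod2$ and $g_J(k)\geq k-2t$. Two sets are $t$-compatible exactly when $g_J+g_L$ takes a nonpositive value. In particular, the families
\[
\mK_s=\{J:g_J(2s)\le0\}=\{J:h_{2s}(J)\le t-s\},\qquad 0\le s\le t,
\]
are admissible. Note that $\Alt(\mK_t)=\mS(E_{2t})$. Let $\mR$ be the family of sets lying in at least two of the $\mK_s$, and put $W=\max_s w(\mK_s)$.

\begin{lemma}\label{lem:exchange}
An admissible family $\mF$ of maximum weight is one of the $\mK_s$ or is contained in $\mR$.
\end{lemma}
\begin{proof}
Call $k\in\{0,\dots,n-2\}$ a \emph{valley} of $J$ if $k+1\notin J$ and either $k=0$ or $k\in J$. The \emph{flip} $J^k=(J\setminus\{k\})\cup\{k+1\}$ raises the path by $2$ at $k$ and changes it nowhere else. By Eq.~\eqref{eq:weight}, it multiplies the weight by $q$ or by $q-q^{-|J|}$. This factor is at least $1$, and it exceeds $1$ if $J\neq\emptyset$.

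Fix $k$. Let $\mV_v$ consist of the sets $J\in\mF$ with a valley at $k$ such that $g_J(k)=v$ and $J^k\notin\mF$, and let $\mV_v^+$ be the set of their flips. We claim that $(\mF\setminus\mV_{-v})\cup\mV_v^+$ is admissible for $v\ne0$.

Suppose that $J\in\mV_v$ and that $J^k$ is incompatible with some $L\in\mF$. Since $g_J+g_L$ takes even values, it is $0$ at $k$ and at least $2$ elsewhere. So $L$ has a valley at $k$ of height $-v$, and $L^k$ is incompatible with $J$. Thus $L\in\mV_{-v}$.

Next, let $J,L\in\mV_v$. If $v>0$, then $g_J+g_L$ is nonpositive at some point other than $k$. If $v<0$, it is nonpositive at $k+1$. In both cases $J^k$ and $L^k$ are compatible. This proves the claim.

Maximality now gives, for $v\neq0$,
\[
w(\mV_v)\le w(\mV_v^+)\le w(\mV_{-v})\le w(\mV_{-v}^+)\le w(\mV_v).
\]
So $\mV_v$ and $\mV_{-v}$ have the same weight and contain no nonempty set. Being disjoint, they are both empty.

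Call $J\in\mF$ \emph{saturated} if none of its flips lies in $\mF$. Every path of $\mF$ lies below a saturated one. We have shown that all valleys of a saturated set have height $0$. Since $g_J(n-1)>0$, its path is nonnegative. Hence any two saturated paths have a common zero, and all zeros lie in $\{0,2,\dots,2t\}$. If some saturated path has a single zero $2s$, then $\mF\subseteq\mK_s$, with equality by maximality. Otherwise $\mF\subseteq\mR$.
\end{proof}

For the next two lemmas put $w_0(J)=\kappa_1\prod_{i\in J}q^i$. Since $\kappa_j/\kappa_1\ge1-\sum_{i\ge2}2^{1-2i}=5/6$, we have
\begin{equation}\label{eq:tilt}
\tfrac56w_0(J)\le w(J)\le w_0(J)\quad\text{for } J\ne\emptyset,\qquad 0\le w(\emptyset)-w_0(\emptyset)\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:R}
We have $w(\mR)<W$.
\end{lemma}
\begin{proof}
Call a subset of $[2s]$ \emph{deficient} if, for some $j\in[s]$, it misses at least $j$ of the $2j$ largest elements of $[2s]$. Let $\varepsilon_s$ be the probability of this event when each $i$ is missed independently with probability $1/(1+q^i)$.

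For $J\in\mR$, let $s$ be the largest index with $J\in\mK_s$. Then $s\ge1$ and $g_J(2s)=0$. Since $g_J(2s-2j)\le0$ for some $j\in[s]$, the set $J\cap[2s]$ is deficient. Membership of $\mK_s$ does not depend on $J\cap[2s]$, so
\[
w_0(\mR)\le\sum_{s=1}^{t}\varepsilon_s\,w_0(\mK_s).
\]
Deficiency passes to subsets, so $\varepsilon_s$ is largest for $q=2$. Splitting according to the least $j$, we find
\begin{gather*}
\varepsilon_1\le\tfrac{7}{15}<0.467,\qquad
\varepsilon_2\le\tfrac{25}{153}+\tfrac{128}{153}\cdot\tfrac1{15}<0.220,\\
\varepsilon_3\le\bigl(\tfrac1{33}+\tfrac1{65}\bigr)+\tfrac1{153}+\tfrac1{15}\bigl(\tfrac19+\tfrac1{17}\bigr)<0.064.
\end{gather*}
For $s\ge4$, a deficient set misses $2s$, or misses $2s-1$, or misses two elements that are at least $s-1$. Thus $\varepsilon_s\le(3+\frac{16}3)4^{-s}$, and these terms add up to less than $0.044$. Altogether $\sum_s\varepsilon_s<4/5$. By Eq.~\eqref{eq:tilt},
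\[
w(\mR)\le\tfrac45\cdot\tfrac65\,W+\tfrac12<W,
\]
because $W\ge w(\mK_t)\ge2^{10}$.
\end{proof}

\begin{lemma}\label{lem:convex}
For $0<s<t$ we have $w(\mK_s)<W$.
\end{lemma}
\begin{proof}
Let $0\le s<t$. A set in $\mK_s\setminus\mK_{s+1}$ misses $2s+1$ and $2s+2$ and has $t-s$ larger elements. A set in $\mK_{s+1}\setminus\mK_s$ contains both and has $t-s-1$ larger elements. In each case the part in $[2s]$ is arbitrary. The $q$-binomial theorem gives
\[
\theta_s:=\frac{w_0(\mK_s\setminus\mK_{s+1})}{w_0(\mK_{s+1}\setminus\mK_s)}=\frac{q^{n-t-s-2}-1}{q^{2s+1}(1-q^{s-t})}.
\]
Hence $\theta_{s-1}/\theta_s\ge q^3(1-q^{s-t})\ge4$ for $0<s<t$. If $w(\mK_s)=W$, then Eq.~\eqref{eq:tilt} gives $\theta_s\ge5/6$ and $\theta_{s-1}\le6/5$, a contradiction.
\end{proof}

The three lemmas together give the following.

\begin{proposition}\label{prop:sets}
An admissible family of maximum weight is $\mK_0$ or $\mK_t$.
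\end{proposition}

\subsection{Undoing a Compression}\label{ss:undo}

A \textbf{model} is a subset of $\mX$ of one of the forms
\[
\{\rho\in\mX:R\subseteq\rho\}\qquad\text{or}\qquad\{\rho\in\mX:\partial(\rho,\gamma)\le t\},
\]
where $R$ is totally singular of dimension $n-2t-1$, and $\gamma$ is a generator with $\partial(\gamma,E)\equiv t\pmod2$. In any chart $\omega$, the nonempty sets $Y^\omega$ with $Y$ a model are exactly the translates of the sets $\mS(R)$ and $\mB(H)$; for the second kind this is Eq.~\eqref{eq:centre}.

The members of $\mX$ with type in $\mK_t$ form the model with $R=E_{2t}$. Those with type in $\mK_0$ also form a model. Indeed, by Eq.~\eqref{eq:quot}, the distances from $\rho$ to the two generators through $E_0$ are $|J(\rho)|$ and $|J(\rho)|+1$, so we may take for $\gamma$ the one of the right parity. Thus $w(\mK_0)=b_q(n,t)$.

\begin{lemma}\label{lem:hull}
Let $Y$ be a model and $\omega$ a chart with $Y^\omega\ne\emptyset$. If $\rho\in\mX$ is within distance $2t$ of every member of $Y^\omega$, then $\rho\in Y$.
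\end{lemma}
\begin{proof}
Suppose that $\rho\notin Y$. We first find a totally singular $R$, disjoint from $\omega$, such that $\dim(R\cap\rho)\le n-2t-2$ and all members of $\mX$ through $R$ lie in $Y$.

For a model of the first kind, take the defining subspace. For the second kind, we have $\dim(\gamma\cap\omega)\le t$ and $\dim(\gamma\cap\rho)\le n-t-2$. Choose two $t$-dimensional subspaces of $\gamma$, one containing $\gamma\cap\omega$, and the other containing or contained in $\gamma\cap\rho$. Let $R$ be a common complement in $\gamma$.

By Eq.~\eqref{eq:centre}, applied in $R^\perp/R$, some generator of that space is disjoint from $\overline\omega$ and meets $\overline\rho$ in dimension at most $1$. By Eq.~\eqref{eq:quot}, its preimage lies in $Y^\omega$ and has distance at least $2t+1$ from $\rho$.
\end{proof}

\begin{lemma}\label{lem:undo}
Let $\mG=\mS(R)$, or let $\mG=\mB(H)$ with $\codim H\le1$ and $n\ge2t+3$. Let $E'$ be a hyperplane of $E$, let $\mG'$ be the set of restrictions of members of $\mG$ to $E'$, and let $z:\mG'\to E'^*$ be any map. If
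\[
\mA=\{(A',y+z(A')):(A',y)\in\mG\}
\]
is a $2t$-anticode, then it is a translate of a set of the same kind as $\mG$.
\end{lemma}
\begin{proof}
The set $\mA$ does not depend on the vector $e\notin E'$ used to write $A=(A',y)$. Since $|\mA|=|\mG|$, it suffices to prove an inclusion. Applying Eq.~\eqref{eq:border} to differences in $\mG$ and in $\mA$, we obtain for $A_1,A_2\in\mG'$ that
\begin{equation}\label{eq:star}
\rk(A_1-A_2)=2t\ \text{ and }\ A_1x=A_2x\quad\Longrightarrow\quad z(A_1)(x)=z(A_2)(x).
\end{equation}
We also use that the matrices of rank $2t$ generate $\Alt_{2t}(\F_q)$ and $\Alt_{2t+1}(\F_q)$ additively. To see this, take the matrix of a matching with $t$ edges that avoids the edge $\{i,j\}$. Changing the entries in positions $(i,j)$ and $(j,i)$ does not change its rank.

\emph{Case 1: $\mG=\mS(R)$ and $R\subseteq E'$.} Here $\mG'=\Alt(E'/R)$ and $\dim E'/R=2t$. By Eq.~\eqref{eq:star}, $z(A')|_R$ is constant. So $\mA$ is a translate of $\mG$.

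\emph{Case 2: $\mG=\mS(R)$ and $R\not\subseteq E'$.} Take $e\in R$, so that $y=0$ on $\mG$, and translate so that $z(0)=0$. We have $\mG'=\Alt(U)$, where $U=E'/(R\cap E')$ has dimension $2t+1\ge5$. By Eq.~\eqref{eq:star} and the generation property, $z$ takes values in $U^*$, and $z(A_1)(x)=z(A_2)(x)$ whenever $A_1x=A_2x$.

Let $\Delta,\Delta'$ have rank $2$ and disjoint images. The functional
\[
z(A'+\Delta+\Delta')-z(A'+\Delta)-z(A'+\Delta')+z(A')
\]
vanishes on $\ker\Delta+\ker\Delta'=U$. For fixed $\Delta=a\wedge b$, such forms $\Delta'$ generate $\Alt(U)$ additively, as one sees by expanding $(c+\lambda a)\wedge(c'+\mu b)$ with $a,b,c,c'$ independent. Hence $z(A'+\Delta)=z(A')+z(\Delta)$, and $z$ is additive.

For independent $a,b\in U^*$, write $z(a\wedge b)=\psi(a,b)b-\psi(b,a)a$. Additivity in $b$ shows that $\psi(a,b)=v(a)$ does not depend on $b$, and that $v$ is additive on independent pairs. The identity $\lambda a\wedge b=a\wedge\lambda b$ gives $v(\lambda a)=\lambda v(a)$. So $v$ is evaluation at a vector of $U$, and $z(A')=A'v$. Lifting $v$ to $E'$, we conclude that $\mA\subseteq\mS((R\cap E')+\langle e-v\rangle)$.

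\emph{Case 3: $\mG=\mB(E)$ and $t$ is even.} Fix $0\ne x\in E'$, and consider the forms of rank $t$ on $E'$ with $x$ in their kernel. Their images lie in the annihilator of $x$, which has dimension $n-2\ge2t$. For any two of them there is a third whose image is disjoint from both images. By Eq.~\eqref{eq:star}, $z(A')(x)$ has the same value $\psi(x)$ for all these forms.

Every $2$-dimensional subspace of $E'$ lies in the kernel of a form of rank $t$, so $\psi$ is linear. By Eq.~\eqref{eq:border}, $\mA\subseteq\mG+(0,\psi)$.

\emph{Case 4: $\mG=\mB(H)$ and $t$ is odd.} If $H=E'$, then $\mA=\mG$. Otherwise put $H'=H\cap E'$, and take $e\in H\setminus H'$ and $e'\in E'\setminus H'$. Write $A'=(C,u)$ with $C=A'|_{H'}$ and $u=A'(e',\cdot)|_{H'}$. The set $\mG'$ is given by $\rk C\le t-1$.

Fix $0\ne x\in H'$ and $a\in\F_q$, and consider the pairs $(C,u)$ with $\rk C=t-1$, $Cx=0$ and $u(x)=a$. They all have the same value of $A'x$. Given two of them, choose a third, $(C_3,u_3)$, such that
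\[
\im C_3\cap\im C_i=0\quad\text{and}\quad u_3\notin u_i+\im C_i+\im C_3\qquad(i=1,2).
\]
This is possible because the annihilator of $x$ in $H'^*$ has dimension $n-3\ge2t$, while the two excluded affine subspaces have dimension $2t-2$. Both differences then have rank $2t$. By Eq.~\eqref{eq:star}, $z(A')(x)$ has a common value $\psi(x,a)$ on these pairs.

As in Case 3, the map $x\mapsto\psi(x,u(x))$ is linear for every $u\in H'^*$. Put $\psi_0=\psi(\cdot,0)$. The linear map $x\mapsto\psi(x,u(x))-\psi_0(x)$ vanishes on $\ker u$, so it equals $\lambda_uu$ for a scalar $\lambda_u$. Two independent functionals take the value $1$ at a common vector, so $\lambda_u=\lambda$ is the same for all $u\neq0$. Thus, whenever $\rk C=t-1$,
\[
z(A')(x)=\psi_0(x)+\lambda A'(e',x)\qquad\text{for all } x\in\ker C.
\]
Extend $\psi_0$ to $E'$. By Eq.~\eqref{eq:border}, $\mA\subseteq\mB(H'+\langle e-\lambda e'\rangle)+(0,\psi_0)$.
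\end{proof}

\subsection{The Diametric Theorem}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $q$ be a prime power, $t\ge1$ and $n\ge2t+2$. Then
\[
M_q(n,2t)=\begin{cases}q^{t(2t+1)}&\text{if } 2n<5t+3,\\ b_q(n,t)&\text{if } 2n\ge5t+3.\end{cases}
\]
In the first case the optimal anticodes are exactly the translates of the sets $\mS(R)$. In the second case they are exactly the translates of the sets $\mB(H)$ with $\codim H\le1$, together with the translates of the sets $\mS(R)$ if $(n,t)=(4,1)$.
\end{theorem}
\begin{proof}
With $\beta$ as in Lemma~\ref{lem:size}, the difference $\beta-t(2t+1)=t(2n-5t-3)/2$ is an integer. By that lemma, the stated value is $\max\{q^{t(2t+1)},b_q(n,t)\}$, and the two numbers are equal only for $(n,t)=(4,1)$. It therefore suffices to show that an optimal anticode $\mA$ is contained in a translate of some $\mS(R)$ or $\mB(H)$.

The case $t=1$ is classical. After a translation, $0\in\mA$. The images of the other members are $2$-dimensional spaces that meet pairwise. So they lie in a common $3$-dimensional space or share a nonzero vector, as required.

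Let $t\ge2$. Start from the closure of $\mA$ in $\mX$, with the chart $E^*$, and apply the moves of Proposition~\ref{prop:moves}. By Lemma~\ref{lem:comp}, in every state $(F,\omega)$ along the way we have $D(F,F)\le2t$, and $F^\omega$ is an optimal anticode. By Lemma~\ref{lem:compat}, the types of the final set form an admissible family, of weight at least $M_q(n,2t)$. Since $w(\mK_0)$ and $w(\mK_t)$ are sizes of anticodes, Proposition~\ref{prop:sets} shows that this family is $\mK_0$ or $\mK_t$. So the final set lies in a model.

We now go backwards. Consider one of the moves, made from $(F,\omega)$ with $f\in\omega$, and suppose that $c(F)$ lies in a model $Y$. By Lemma~\ref{lem:comp}(3) with $\omega'=\omega$, the anticode $c(F)^\omega$ is optimal, so it equals $Y^\omega$. By Lemma~\ref{lem:size}, it is a translate of some $\mS(R)$, or of some $\mB(H)$ with $\codim H\le1$ and $2n\ge5t+3$. The last inequality implies $n\ge2t+3$.

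In the chart $\omega$, the $f$-fibres are the fibres of restriction to $E'=E\cap f^\perp$, with their usual affine structure. Since $|F^\omega|=|c(F)^\omega|$, Lemma~\ref{lem:comp}(2) shows that $F^\omega$ arises from $c(F)^\omega$ by a translation within each fibre. By Lemma~\ref{lem:undo}, $F^\omega=Y_1^\omega$ for a model $Y_1$. Lemma~\ref{lem:hull} then gives $F\subseteq Y_1$.

By induction, the closure of $\mA$ lies in a model, which completes the proof.
\end{proof}

\section{Coding-theoretic consequences}\label{sec:codes}

We first decide when it is enough to consider linear anticodes, as is done in \cite{AAR}.

\begin{corollary}
Let $t\ge1$ and $n\ge2t+2$. If $t=1$ or $2n<5t+3$, then every optimal $2t$-anticode is an affine subspace. Otherwise no optimal $2t$-anticode is a coset of an additive subgroup.
\end{corollary}
\begin{proof}
The first claim is immediate from Theorem~\ref{thm:main}. In the remaining cases $q^\beta<M_q(n,2t)<2q^\beta$, so $M_q(n,2t)$ is not a power of the characteristic.
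\end{proof}

Let $2\le d\le n/2$, and let $\mC\subseteq\Alt_n(\F_q)$ have minimum rank distance at least $2d$. The strongest form of the Code-Anticode bound \cite{D73} is
\begin{equation}\label{eq:CA}
|\mC|\cdot M_q(n,2d-2)\le q^{\binom n2},
\end{equation}
and codes attaining it are called \textbf{diameter perfect} \cite{AAK}. The Delsarte--Goethals bound \cite{DG} reads
\begin{equation}\label{eq:DG}
|\mC|\cdot q^{m(d-1)}\le q^{\binom n2},\qquad m=\begin{cases}n-1&\text{for even } n,\\ n&\text{for odd } n,\end{cases}
\end{equation}
and codes attaining it are called \textbf{alternating MRD codes}.

\begin{corollary}
Let $2\le d\le n/2$. The bounds in Eq.~\eqref{eq:CA} and Eq.~\eqref{eq:DG} coincide if $n$ is even and $d\in\{2,n/2\}$. In all other cases the first is strictly weaker. The diameter perfect codes are therefore exactly the alternating MRD codes with $n$ even and $d\in\{2,n/2\}$. They exist for even $q$, and they are never additive.
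\end{corollary}
\begin{proof}
Put $t=d-1$. We have $t(2t+1)\le t(n-1)$, with equality only for $n=2d$. Moreover $b_q(n,1)=q^{n-1}$, while $b_q(n,t)<q^{\beta+1}\le q^{t(n-1)}$ for $t\ge2$. The comparison now follows from Theorem~\ref{thm:main}. Alternating MRD codes for even $n$ and even $q$ are constructed in \cite{DG}. Finally, every additive code satisfies $|\mC|\cdot q^{n(d-1)}\le q^{\binom n2}$ by \cite[Theorem 1.2]{S}.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have determined the size and the structure of the optimal anticodes of alternating matrices for all parameters. Our results do not decide whether alternating MRD codes exist for even $n$ and odd $q$. They do show that the cases $d=2$ and $d=n/2$ of that problem are all that remains of the existence problem for diameter perfect codes.

Theorem~\ref{thm:rearr} applies to sets of any size. With $\ell=2$, it reduces to a question about weighted lattice paths the problem of how large a set can be if it lies within a given distance of every member of another set of prescribed size. It would be interesting to solve that question explicitly. It would also be interesting to find a rearrangement theorem for Hermitian matrices, or for symmetric matrices in odd characteristic. There a ball can meet a fibre in a quadric, so the proof of Lemma~\ref{lem:comp} does not apply.

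\begin{thebibliography}{99}

\bibitem{AAR} A.~Abiad, G.~N. Alfarano, and A.~Ravagnani. Eigenvalue bounds and alternating rank-metric codes. arXiv:2405.09254, 2024.

\bibitem{AAK} R.~Ahlswede, H.~K. Aydinian, and L.~H. Khachatrian. On perfect codes and related concepts. \emph{Des. Codes Cryptogr.}, 22, 2001.

\bibitem{AK97} R.~Ahlswede and L.~H. Khachatrian. The complete intersection theorem for systems of finite sets. \emph{European J. Combin.}, 18, 1997.

\bibitem{AK98} R.~Ahlswede and L.~H. Khachatrian. The diametric theorem in Hamming spaces---optimal anticodes. \emph{Adv. in Appl. Math.}, 20, 1998.

\bibitem{AK99} R.~Ahlswede and L.~H. Khachatrian. A pushing-pulling method: new proofs of intersection theorems. \emph{Combinatorica}, 19, 1999.

\bibitem{BCN} A.~E. Brouwer, A.~M. Cohen, and A.~Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{D73} P.~Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.}, 10, 1973.

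\bibitem{DG} P.~Delsarte and J.-M. Goethals. Alternating bilinear forms over $GF(q)$. \emph{J. Combin. Theory Ser. A}, 19, 1975.

\bibitem{F} P.~Frankl. The shifting technique in extremal set theory. In \emph{Surveys in Combinatorics 1987}. Cambridge University Press, 1987.

\bibitem{IM} F.~Ihringer and K.~Metsch. Large $\{0,1,\dots,t\}$-cliques in dual polar graphs. arXiv:1510.01697, 2015.

\bibitem{K} D.~J. Kleitman. On a combinatorial conjecture of Erd\H{o}s. \emph{J. Combin. Theory}, 1, 1966.

\bibitem{S} P.~Santonastaso. The Cooperstein conjecture and additive alternating $d$-codes. arXiv:2611.22622, 2026.

\bibitem{SW} K.-U. Schmidt and C.~Wei\ss. The linear programming optimum for packings in classical association schemes. arXiv:2508.12806, 2025.

\bibitem{ScW} A.~Scott and E.~Wilmer. Combinatorics in the exterior algebra and the Bollob\'as two families theorem. \emph{J. Lond. Math. Soc.}, 104, 2021.

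\bibitem{dSP} C.~de~Seguins~Pazzis. Affine spaces of symmetric or alternating matrices with bounded rank. \emph{Linear Algebra Appl.}, 504, 2016.

\bibitem{W} R.~Woodroofe. An algebraic groups perspective on Erd\H{o}s--Ko--Rado. \emph{Linear Multilinear Algebra}, 70, 2022.

\bibitem{Sh} \emph{A shifting technique for vector spaces}. arXiv:2612.33362, 2026.

\end{thebibliography}

\end{document}
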